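# Trading False Alarms for Detections in Similarity Measure Selection: A Conditionally Optimal Law for Small Ensembles of Low Width

Claude

*Autonomous unpublished manuscript*

***Abstract*—Similarity measure selection asks for a subset of $m$ detectors whose disjunction detects as many anomalies as possible within a false positive budget. We study how much a polynomial-time algorithm gains by exceeding this budget. Suppose that each detector has at most $m^{o(1)}$ false positives. We give an algorithm that obtains an $m^{-v-\epsilon}$ fraction of the detections of the best feasible ensemble of $m^{\kappa}$ detectors, where $v\le\kappa\le 1/2$, while inflating the budget by $m^{(1-\kappa)(\kappa-v)+\epsilon}$. Under the Hypergraph Dense versus Random conjecture, this trade-off is optimal at every point. Against ensembles of unrestricted size, an inflation of $m^u$, where $0<u\le 1/4$, limits the loss in detections to $m^{1-2\sqrt u+\epsilon}$. With no assumption on the detectors, we obtain a loss of $m^{1-2\sqrt u+u+\epsilon}$.**

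## I. Introduction

Anomalies in a dynamic graph can be found by comparing each snapshot with its predecessors. The Sim-Watchdog framework of Yan and Eidenbenz [11] trains one classifier for each of $m$ similarity measures and raises an alarm when any selected classifier does. Its central optimization problem, Similarity Measure Selection (SMS), is to maximize detections subject to a false positive budget. Yan and Eidenbenz prove that SMS is NP-hard to approximate beyond $1-1/e$, and they propose a greedy algorithm without an approximation guarantee.

An operator who cannot compute the best ensemble may accept more false alarms in return for more detections. At what rate can the two be exchanged? If the best ensemble has $k$ members, greedily taking $\alpha\le k$ individually feasible measures inflates the budget by $\alpha$ and loses a factor of $O(k/\alpha)$ in detections. To do better, an algorithm must find many measures that err on the *same* normal samples but detect *different* anomalies.

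Call the largest number of false positives of a single measure the *width* of the instance. We make three contributions. **(1)** For width at most $m^{\delta}$, where $\delta$ depends on $\epsilon$, we give a polynomial-time trade-off for every ensemble size and every detection loss. Against the unrestricted optimum, an inflation of $m^u$ with $0<u\le1/4$ leaves a loss of $m^{1-2\sqrt u+\epsilon}$. **(2)** Assuming the Hypergraph Dense versus Random conjecture, we show that our whole trade-off is optimal against ensembles of at most $\sqrt m$ measures. Small ensembles are the case observed in [11]. **(3)** For arbitrary width, we prove the same bound against the unrestricted optimum with an additional loss of $m^u$. We do not establish optimality for larger ensembles or for arbitrary width.

Section II reviews earlier results. Section III defines the problem and states our theorems. Section IV develops the algorithm and proves the main theorem, and Section V concludes. The appendices treat the lower bound and arbitrary width.

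## II. Related Work

SMS applies the Neyman-Pearson criterion [10] to disjunctions. Its dual, which fixes the number of detections and minimizes false positives, is the partial version of Red-Blue Set Cover [3]. Elkin and Peleg [7] gave an $\tilde O(\sqrt m)$-approximation for Red-Blue Set Cover. Chlamtáč, Makarychev and Vakilian [5] improved this to $\tilde O(m^{1/3})$, also for the partial version, and proved conditional hardness of about $m^{1/4}$. Dinur and Safra [6] proved almost polynomial NP-hardness. These results concern the end of the trade-off at which no detections are lost. Iyer and Bilmes [8] give bicriteria algorithms for general submodular costs, with worst-case inflation $\tilde O(\sqrt m)$.

When each measure detects one anomaly of its own, SMS becomes Densest $k$-Subhypergraph, whose hardness is studied in [1, 9]. Its dual becomes Minimum $k$-Union. For that problem, Chlamtáč, Dinitz and Makarychev [4] obtained ratio $m^{1/4+\epsilon}$ at every width and formulated the conjecture that we use. The exponent $\kappa(1-\kappa)$ at the endpoint $v=0$ of our trade-off is theirs. Their algorithm exploits the additivity of the benefit, which fails when measures detect overlapping anomalies.

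We borrow three ideas. Growing candidate families from a few guessed elements comes from the log-density method of Bhaskara *et al.* [2] and from [4]. Paying in advance for high-degree samples, and the peeling in Appendix B, follow [4, 5]. Our lower bound adapts the parameters of the reduction in [4]. Our analysis replaces the fixed caterpillars of [2, 4] with a nested sequence of extremal families.

## III. Problem Formulation

Let $S$ be a set of $m$ measures. The classifier for $s\in S$ flags a set $N(s)$ of normal samples and a set $A(s)$ of anomalous samples. For $F\subseteq S$, write $N(F)$ and $A(F)$ for the corresponding unions. Let $\eta\ge1$ be the permitted number of false positives, and define

$$\mathrm{OPT}_\kappa=\max\{|A(F)|:\ |F|\le m^{\kappa},\ |N(F)|\le\eta\}.$$

Thus $\mathrm{OPT}_1$ is the optimum of SMS. A measure with $|N(s)|>\eta$ belongs to no feasible ensemble, so we replace both of its sets with the empty set. The *width* is $r=\max\{1,\max_s|N(s)|\}$.

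*Definition 1:* A *$(u,v)$-approximation against size $\kappa$* returns a set $F\subseteq S$, of any cardinality, with

$$|N(F)|\le m^{u}\eta\qquad\text{and}\qquad |A(F)|\ge m^{-v}\,\mathrm{OPT}_\kappa .$$

The greedy algorithm of [11] does not improve on the trivial relation $u+v=\kappa$. Take $\eta=2$, and let every measure detect one anomaly of its own. Let $k$ measures flag the same two normal samples, and let $2\alpha$ others each flag a different, private normal sample. With budget $2\alpha$, the greedy algorithm selects the latter group and detects $2\alpha$ anomalies, although $k$ are attainable within the original budget.

For $0\le v\le\kappa\le1$, define

$$u^*(\kappa,v)=\max_{v\le y\le\kappa}(1-y)(y-v)=\begin{cases}(1-\kappa)(\kappa-v),&\kappa\le(1+v)/2,\\ (1-v)^2/4,&\kappa\ge(1+v)/2.\end{cases}$$

**Theorem 1:** Fix $0\le v\le\kappa\le1$ and $0<\epsilon<1$. There are $\delta=\Omega(\epsilon^2)$ and a deterministic polynomial-time $(u^*(\kappa,v)+\epsilon,\ v+\epsilon)$-approximation against size $\kappa$ for all instances of width at most $m^\delta$.

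The lower bound uses the following form of the conjecture of [4].

*Conjecture 1 (Hypergraph Dense versus Random):* Fix an integer $r$ and constants $1<b'<b<r$, and let $q=q(n)$ satisfy $q^{b'}\le n^{b/2}$. No polynomial-time algorithm distinguishes, with high probability, between the following $r$-uniform hypergraphs on $n$ vertices:

- a random hypergraph with edge probability $n^{b-r}$;
- an adversarial hypergraph in which some $q$ vertices span at least $q^{b'}/r$ edges.

**Theorem 2:** Assume Conjecture 1. Fix $0\le v<\kappa\le1/2$ and $0\le u<u^*(\kappa,v)$. For some constant $r$, there is no polynomial-time $(u,v)$-approximation against size $\kappa$ for instances of width $r$.

For arbitrary width and $v>0$, define

$$u^\dagger(\kappa,v)=\max_{v\le y\le\kappa}\frac{(1-y)(y-v)}{1-y+v}.$$

**Theorem 3:** Fix $0<v\le\kappa\le1$ and $\epsilon>0$. There is a deterministic polynomial-time $(u^\dagger(\kappa,v)+\epsilon,\ v+\epsilon)$-approximation against size $\kappa$ for all instances.

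**Corollary 1:** Fix $0<u\le1/4$ and $\epsilon>0$. In polynomial time, and with at most $m^u\eta$ false positives, one can approximate the optimum of SMS within a factor of $m^{1-2\sqrt u+u+\epsilon}$. For some $\delta=\delta(u,\epsilon)>0$, the factor improves to $m^{1-2\sqrt u+\epsilon}$ on instances of width at most $m^\delta$.

*Proof:* With $w=1-y+v$, the fraction defining $u^\dagger$ equals $1+v-w-v/w\le(1-\sqrt v)^2$. Apply Theorem 3 with $\kappa=1$, with $v$ slightly above $(1-\sqrt u)^2$, and with a sufficiently small error parameter. For the second claim, apply Theorem 1 in the same way with $v$ slightly above $1-2\sqrt u$. □

## IV. The Selection Framework

The framework recursively narrows the set of candidate measures and pays for normal samples that many candidates flag. We first describe the recursion, which serves both Theorem 1 and Theorem 3. We then specify the candidate sets for Theorem 1 and show that the recursion cannot fail.

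We assume that $\mathrm{OPT}_\kappa>0$ and that $m$ exceeds a constant depending on the fixed parameters. Smaller instances are solved exhaustively. Put $H=\lceil\log_2m\rceil+3$.

### A. Recursive Selection

Fix an ensemble attaining $\mathrm{OPT}_\kappa$. Assign each anomaly that it detects to one member that detects it. Let $P(s)\subseteq A(s)$ be the anomalies assigned to $s$, so these sets are disjoint.

Members with $|P(s)|\ge\mathrm{OPT}_\kappa/(2m)$ account for at least half of the optimum, and their values $|P(s)|$ lie in at most $H$ dyadic intervals. Hence there are a subensemble $J^\circ$ of size $k\le m^\kappa$ and a number $\omega\in\{1/2,1,2,4,\dots\}$ such that

$$|N(J^\circ)|\le\eta,\qquad |P(s)|\ge2\omega\ \ (s\in J^\circ),\qquad \omega k\ge\frac{\mathrm{OPT}_\kappa}{8H}.\tag{1}$$

The algorithm tries all $k$ and $\omega$. It has three further parameters, chosen later: an exponent $u>0$, a constant depth $t$, and an overhead $\Gamma\ge1$. Set

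$$B=m^u\eta,\qquad L=m^v,\qquad \pi=\frac{BL}{\omega k},\qquad K=2^{t+2}\Gamma,$$

$$\mathrm{cap}(J)=\min\{B,\ \pi\omega|J|\}=B\min\{1,\ L|J|/k\}.$$

Here $\pi$ is the number of false positives that we are prepared to pay per detection.

A recursive call has candidates $W\subseteq S$, a set $U$ of normal samples already paid for, and a set $Z$ of anomalies still sought.

*Definition 2:* A set $F$ is *$\ell$-good* for $(U,Z)$ if its gain $g=|A(F)\cap Z|$ is positive and

$$|N(F)\setminus U|\le3^\ell K\min\{B,\pi g\}.$$

A nonempty set $J\subseteq J^\circ$ is *$\ell$-rich* in $Z$ if $|P(s)\cap Z|\ge2^{\ell-t}\omega$ for every $s\in J$.

A *menu* assigns to $(W,U)$ a polynomial-time computable list of pairs $(W',U')$ with $W'\subseteq W$ and $U'\supseteq U$.

---

**Algorithm 1** Search$(\ell,W,U,Z)$

1. If some singleton in $W$ is $\ell$-good for $(U,Z)$, return it.
2. If $\ell>0$, do the following for each $(W',U')$ in the menu of $(W,U)$:
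   - Set $F\leftarrow\emptyset$.
   - While Search$(\ell-1,W',U',Z\setminus A(F))$ returns a set, add that set to $F$. After each addition, return $F$ if it is $\ell$-good for $(U,Z)$.
3. Report failure.

---

Every iteration of the inner loop adds a new measure, because its gain is positive. The running time is therefore polynomial for constant $t$.

**Lemma 1:** Suppose that Search$(\ell,W,U,Z)$ fails, where $1\le\ell\le t$, and that $(W',U')$ is in its menu. Let $J\subseteq W'$ be $\ell$-rich in $Z$, with $|U'\setminus U|\le\Gamma\,\mathrm{cap}(J)$. Then there are $Z'$ and $J'\subseteq J$ such that $|J'|\ge|J|/2$, $J'$ is $(\ell-1)$-rich in $Z'$, and Search$(\ell-1,W',U',Z')$ fails.

*Proof:* Consider the loop for $(W',U')$, and put $G=2^{\ell-t-2}\mathrm{cap}(J)/\pi$. Suppose that its accumulated gain reaches $G$, and let $g$ be the gain when this first happens.

The sets added so far have at most $3^{\ell-1}K\pi g$ false positives outside $U'$. Counting the last set separately gives the second bound $3^{\ell-1}K(\pi G+B)\le2\cdot3^{\ell-1}KB$. Moreover,

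$$|U'\setminus U|\le\Gamma\,\mathrm{cap}(J)\le K\min\{B,\pi g\}.$$

Since $2\cdot3^{\ell-1}+1\le3^\ell$, the accumulated set is $\ell$-good, contrary to the assumed failure.

The loop thus ends with a failed call on a set $Z'$ satisfying $|Z\setminus Z'|<G\le2^{\ell-t-2}\omega|J|$. A member of $J$ that violates $(\ell-1)$-richness in $Z'$ has lost more than $2^{\ell-t-1}\omega$ of its assigned anomalies. By disjointness, there are fewer than $|J|/2$ such members. □

For each guess $(k,\omega)$, the complete algorithm starts with $F=\emptyset$. It repeatedly adds the output of Search$(t,S,\emptyset,Z)$, where $Z$ is the set of undetected anomalies. It stops when a call fails or $|A(F)|\ge\omega k/(2L)$. Over all guesses, it returns the set with the most detections.

**Lemma 2:** The output has at most $2\cdot3^tKB$ false positives. Suppose that, for the guess in (1), Search$(t,S,\emptyset,Z)$ succeeds whenever some set of size at least $k/2$ is $t$-rich in $Z$. Then the output detects at least $\mathrm{OPT}_\kappa/(16HL)$ anomalies.

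*Proof:* For any guess, the additions before the last one cost at most $3^tK\pi\omega k/(2L)=3^tKB/2$ false positives. The last one costs at most $3^tKB$.

For the guess in (1), as long as $|A(F)|<\omega k/(2L)$, fewer than $k/2$ members of $J^\circ$ have lost more than $\omega$ assigned anomalies. The others form a $t$-rich set. Hence no call fails before the target is reached, and (1) gives the claim. □

### B. Constructing Candidate Sets

For a normal sample $x$, let $\deg_W(x)$ be the number of measures in $W$ that flag $x$. For $X,Y\subseteq S$ and integers $1\le D,E\le2m$, define

$$T(X,Y,D,E)=\{s\in X:\ \text{some }x\in N(s)\text{ has }\deg_X(x)\le D\text{ and }\deg_Y(x)\ge E\}.$$

At most $r|Y|/E$ samples have $\deg_Y(x)\ge E$, so

$$|T(X,Y,D,E)|\le r|Y|D/E.\tag{2}$$

Let $\mathcal C_0(W)$ consist of $W$ and its singletons. Obtain $\mathcal C_{d+1}(W)$ from $\mathcal C_d(W)$ by adding all nonempty sets $T(X,Y,D,E)$ with $X,Y\in\mathcal C_d(W)$. For constant $d$, this is a polynomial-size family of subsets of $W$. Induction on $d$ gives

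$$W'\in\mathcal C_e(W)\ \Longrightarrow\ \mathcal C_d(W')\subseteq\mathcal C_{d+e}(W).\tag{3}$$

For Theorem 1, choose

$$t=\lceil10/\epsilon\rceil,\qquad \sigma=1/t^2,\qquad \delta=\sigma/4,\qquad \Gamma=r,\qquad u=u^*(\kappa,v)+9/t.$$

Put $d_i=t^{2(t-i)}$ for $0\le i\le t$. The menu of $(W,U)$ consists of all pairs

$$\big(W',\ U\cup\{x:\deg_{W'}(x)>D\}\big),\qquad W'\in\mathcal C_{d_0}(W),\quad D\in\{0,\dots,m\}.$$

The analysis compares degrees in the unknown ensemble with degrees among the candidates.

*Definition 3:* Let $\emptyset\ne J\subseteq W$, $p\in[0,1]$ and $\phi>0$. The pair $(J,W)$ is *$(p,\phi)$-dense outside $U$* if

$$\deg_J(x)\ge\phi\deg_W(x)^p\qquad\text{for all }x\in N(J)\setminus U.$$

We also write

$$C_p(J,W,U)=\sum_{x\in N(J)\setminus U}\deg_W(x)^p.$$

**Lemma 3:** If $(J,W)$ is $(p,\phi)$-dense outside $U$, then $\phi C_p(J,W,U)\le r|J|$. Conversely, if $\phi C_p(J,W,U)\le|J|/2$, then some $J'\subseteq J$ with $|J'|\ge|J|/2$ makes $(J',W)$ a $(p,\phi)$-dense pair outside $U$.

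*Proof:* The first claim follows by summing degrees. For the second, repeatedly choose a sample that violates density and delete from $J$ all measures that flag it. Each sample is chosen at most once, so at most $\phi C_p(J,W,U)$ measures are deleted. □

The next lemma is the main step. A candidate set that maximizes $|J\cap X|/|X|^p$ nearly inherits the density of $(J,W)$. Otherwise, following its false positives back into $W$ would produce a much better candidate set.

**Lemma 4:** Let $(J,W)$ be $(p,\phi)$-dense outside $U$, and let $d\ge1$ be an integer. There are $W^*\in\mathcal C_{t^2d}(W)$ and a nonempty $J^*\subseteq J\cap W^*$ with the following properties.

(a) The pair $(J^*,W^*)$ is $\big(p,\ \phi/(8r^2H^2m^\sigma)\big)$-dense outside $U$.

(b) Every $X\in\mathcal C_d(W^*)$ satisfies

$$\frac{|J^*\cap X|}{|X|^p}\le2m^\sigma\frac{|J^*|}{|W^*|^p}.$$

*Proof:* Let $M_e=\max_{X\in\mathcal C_e(W)}|J\cap X|/|X|^p$. This sequence is nondecreasing and at most $m$. Singletons show that it is at least $1$. Therefore some $e\in\{0,d,\dots,(t^2-1)d\}$ satisfies $M_{e+d}\le m^\sigma M_e$.

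Let $W^*$ attain $M_e$, and put $I=J\cap W^*$ and $C=C_p(I,W^*,U)$. We claim that

$$\phi C\le4r^2H^2m^\sigma|I|.\tag{4}$$

We may assume that $C>0$. Classify each $x\in N(I)\setminus U$ by the powers of two $D,E$ for which

$$D/2<\deg_W(x)\le D,\qquad E\le\deg_{W^*}(x)<2E.$$

There are at most $H^2$ classes, so one class $R$ has $|R|(2E)^p\ge C/H^2$. For this class, let $X=T(W,W^*,D,E)$, which belongs to $\mathcal C_{e+1}(W)$.

Every measure of $J$ that flags a sample of $R$ lies in $X$, and each measure flags at most $r$ samples. The density of $(J,W)$ gives

$$|J\cap X|\ge\frac{|R|\,\phi\,(D/2)^p}{r}\ge\frac{\phi C}{4rH^2}\left(\frac DE\right)^p.$$

Combining this with (2),

$$\frac{\phi C}{4r^2H^2|W^*|^p}\le\frac{|J\cap X|}{|X|^p}\le M_{e+d}\le m^\sigma\frac{|I|}{|W^*|^p}.$$

This proves (4). Lemma 3 now supplies $J^*\subseteq I$ that has $|J^*|\ge|I|/2$ and satisfies (a). By (3), the left side of (b) is at most $M_{e+d}$, and (b) follows. □

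### C. Proof of Theorem 1

We verify the hypothesis of Lemma 2. Suppose, for a contradiction, that Search$(t,S,\emptyset,Z)$ fails although a set of size at least $k/2$ is $t$-rich in $Z$. Put $p_i=i/t$.

**Step 1: A chain of failed calls.** Before stage $i$, we maintain a failed call Search$(t-i,W,U,Z)$ and a set $J$ that is $(t-i)$-rich in $Z$, such that $(J,W)$ is $(p_i,\phi_i)$-dense outside $U$. Since $|N(J^\circ)|\le\eta$, Lemma 3 establishes this for $i=0$ with $\phi_0=k/(4\eta)$.

At stage $i<t$, apply Lemma 4 with $p=p_i$ and $d=d_{i+1}$. Denote the resulting pair by $(J_i,W_i)$ and its density parameter by $\phi_i'=\phi_i/(8r^2H^2m^\sigma)$. Then $W_i\in\mathcal C_{d_i}(W)$. Define

$$D_i=\frac{|W_i|}{\mathrm{cap}(J_i)},\qquad U'=U\cup\{x:\deg_{W_i}(x)>D_i\}.$$

The pair $(W_i,U')$ is in the menu, with threshold $\min\{m,\lfloor D_i\rfloor\}$, and $|U'\setminus U|\le r\,\mathrm{cap}(J_i)$. Lemma 1 gives a failed call on $(W_i,U')$ at the next level. It also gives a set $J'\subseteq J_i$ that is rich at that level and has $|J'|\ge|J_i|/2$.

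Every sample outside $U'$ has degree at most $D_i$ in $W_i$. By Lemma 3,

$$C_{p_{i+1}}(J',W_i,U')\le D_i^{1/t}\,C_{p_i}(J_i,W_i,U)\le\frac{2rD_i^{1/t}|J'|}{\phi_i'}.$$

Applying Lemma 3 to $J'$ restores the invariant with

$$\phi_{i+1}=\frac{\phi_i}{32r^3H^2m^\sigma D_i^{1/t}}\ge\phi_i\,m^{-2\sigma}D_i^{-1/t}.$$

The last inequality uses $r\le m^{\sigma/4}$ and that $m$ is large.

After $t$ stages, a call at level $0$ fails. Each member of the remaining set $J$ has positive gain. It must therefore flag some $x\notin U$, since otherwise its singleton would be good. As $p_t=1$, we have $\deg_W(x)\ge\deg_J(x)\ge\phi_t\deg_W(x)$, and so $\phi_t\le1$. Consequently,

$$\frac k\eta\le m^{3/t}\prod_{i=0}^{t-1}D_i^{1/t}.\tag{5}$$

**Step 2: Sizes along the chain.** For $i<t$, write $\mu_i=\log_m|W_i|$ and $\kappa_i=\log_m|J_i|$. Put $\mu_t=\kappa_t=0$ and $\bar\kappa=\log_mk\le\kappa$. Substituting the definition of $\mathrm{cap}$ into (5) gives

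$$u\le\frac3t+\frac1t\sum_{i<t}\big(\mu_i-\min\{\bar\kappa,\ v+\kappa_i\}\big).\tag{6}$$

Let $\nu_i=\mu_i-\mu_{i+1}$. These numbers are nonnegative and sum to at most $1$.

For $i<t-1$, we have $W_{i+1}\in\mathcal C_{d_{i+1}}(W_i)$ and $J_{i+1}\subseteq J_i\cap W_{i+1}$. Apply Lemma 4(b) with $X=W_{i+1}$, or with a singleton of $J_i$ when $i=t-1$. This yields

$$\kappa_i-\kappa_{i+1}\ge p_i\nu_i-2\sigma.$$

Define $y_i=\sum_{l=i}^{t-1}p_l\nu_l$. Summation gives $\kappa_i\ge y_i-2/t$, and in particular $\bar\kappa\ge y_0-2/t$. Hence (6) implies

$$u\le\frac5t+\frac1t\sum_{i<t}\mu_i-\frac1t\sum_{i<t}\min\{y_0,\ v+y_i\}.\tag{7}$$

**Step 3: Bounding the two averages.** The first average is

$$\sum_{l<t}\nu_l\frac{l+1}{t}\le y_0+\frac1t.$$

For the second, note that $y_i$ is nonincreasing. Let $j$ be the first index below $t$ with $v+y_j<y_0$, and let $j=t$ if there is none. Put $p=j/t$. The second average equals

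$$p\,y_0+(1-p)v+\frac1t\sum_{i=j}^{t-1}y_i\ \ge\ (1-p)v+\sum_{l<t}\nu_l\,p_l\max\{p,p_l\}.$$

The last sum is at least $py_0$. It is also at least $\sum_l\nu_lp_l^2\ge y_0^2$, by the Cauchy-Schwarz inequality and $\sum_l\nu_l\le1$. With $\bar p=\max\{p,y_0\}\le1$, the second average is therefore at least $(1-\bar p)v+\bar p\,y_0$. Thus (7) gives

$$u\le\frac6t+(1-\bar p)(y_0-v).$$

If $y_0\le v$, the last term is nonpositive. Otherwise it is at most $(1-y_0)(y_0-v)$. The function $(1-y)(y-v)$ has derivative at most $1$ for $y\ge v$, and $y_0\le\kappa+2/t$. In both cases $u\le u^*(\kappa,v)+8/t$, which contradicts the choice of $u$.

Lemma 2 therefore applies. For large $m$, the output has at most

$$2\cdot3^t\,2^{t+2}\,r\,m^{u^*(\kappa,v)+9/t}\,\eta\le m^{u^*(\kappa,v)+\epsilon}\,\eta$$

false positives. It detects at least $\mathrm{OPT}_\kappa/(16Hm^v)\ge m^{-v-\epsilon}\,\mathrm{OPT}_\kappa$ anomalies. □

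## V. Conclusions

For measures of subpolynomial width and ensembles of size $m^\kappa\le\sqrt m$, the line $u=(1-\kappa)(\kappa-v)$ is the polynomial-time boundary between false alarms and lost detections, assuming Conjecture 1. The hard instances have disjoint detection sets. In this regime, arbitrary overlap among the detected anomalies therefore costs nothing in the exponent.

Two gaps remain. Against ensembles of unrestricted size and for $v\le1/2$, Theorem 1 exceeds the lower bound $(1-2v)/4$ from Theorem 2 by $v^2/4$. At polynomial width, the factors of $r$ in Lemma 4 are no longer negligible, and we prove only the weaker Theorem 3. Finally, the degree of the running time grows rapidly with $1/\epsilon$, and we make no claim about practical efficiency.

## Appendix A: Proof of Theorem 2

*Proof:* The assumption $u<(1-\kappa)(\kappa-v)$ implies that $\kappa-u-v>0$ and $u\kappa/(\kappa-u-v)<1-\kappa$. Choose $b$ slightly above $\kappa/(\kappa-u-v)\ge1$. Then

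$$\kappa+bu<\min\{1,\ b(\kappa-v)\}.$$

Choose $b'\in(1,b)$ and $z$ such that

$$\kappa+bu<z<\min\{1,\ b'\kappa-bv\}.$$

Fix an integer $r>(b+2)/(1-z)$. Put $q=\lfloor n^\kappa\rfloor$ and $h=\lceil n^z\rceil$. Since $\kappa\le1/2$, we have $q^{b'}\le n^{b/2}$, as Conjecture 1 requires.

Suppose that the approximation algorithm exists, and consider an input hypergraph with $m$ edges. If $m$ is not within a factor of two of $\binom nr n^{b-r}$, answer "dense". Otherwise $m=\Theta(n^b)$, and we build an instance of width $r$ with $\eta=q$. Its normal samples are the vertices. Each edge becomes a measure that flags its $r$ vertices and detects one anomaly of its own. Run the algorithm, and answer "dense" exactly when it returns at least $h$ edges that together contain at most $h$ vertices.

**Case 1: The hypergraph is random.** With high probability, $m$ is within a factor of two of its mean. The probability that some $h$ vertices span at least $h$ edges is at most

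$$n^h\,(h^rn^{b-r})^h=\big(O(n^{1+b-r(1-z)})\big)^h=o(1).$$

Thus we answer "dense" with probability $o(1)$.

**Case 2: The hypergraph is dense.** We may assume that $m=\Theta(n^b)$. Since $b'<b$, we have $\lceil q^{b'}/r\rceil\le m^\kappa$ for large $n$. Hence $\mathrm{OPT}_\kappa\ge q^{b'}/r$. The algorithm returns $\Omega(n^{b'\kappa-bv})$ edges on $O(n^{\kappa+bu})$ vertices. By the choice of $z$, we answer "dense".

This contradicts Conjecture 1. □

## Appendix B: Proof of Theorem 3

*Proof:* Use the framework of Section IV-A with

$$u=u^\dagger(\kappa,v)+\epsilon/2,\qquad t=2\lceil2/u\rceil,\qquad \Gamma=H(H+1).$$

The menu of $(W,U)$ has two kinds of pairs. First, it contains the *star* $(\{s\in W:x\in N(s)\},\,U)$ for every normal sample $x$.

Second, for every $c\in\{\min\{B,\pi\omega j\}:1\le j\le m\}$, it contains the pairs produced by the following peeling. Set $W^0=W$, $U^0=U$ and $\rho_h=\eta/2^h$. For $h=0,\dots,H-1$, define

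$$U^{h+1}=U^h\cup\{x:\deg_{W^h}(x)>|W|\rho_h/c\},$$

$$W^{h+1}=\{s\in W^h:|N(s)\setminus U^{h+1}|\le\rho_{h+1}\}.$$

The pairs are $(W^h\setminus W^{h+1},\,U^{h+1})$ for $h<H$, together with $(W^H,U^H)$. Every measure in $W^h$ flags at most $\rho_h$ samples outside $U^h$. Each peeling step therefore adds at most $c$ samples to $U^h$.

We again verify the hypothesis of Lemma 2 by contradiction. Put $\bar\kappa=\log_mk$ and $\tau=\bar\kappa-u-v$, so that $\pi\omega=\eta m^{-\tau}$.

**One round.** Suppose that Search$(\ell,W,U,Z)$ fails, that $\ell\ge2$, and that $J\subseteq W$ is $\ell$-rich in $Z$. Take $c=\mathrm{cap}(J)$. One of the peeling pairs $(V,U')$ has $|J\cap V|\ge|J|/(H+1)$, and

$$|U'\setminus U|\le Hc\le\Gamma\,\mathrm{cap}(J\cap V).$$

Lemma 1 gives a failed call on $(V,U')$ and an $(\ell-1)$-rich set $J'\subseteq J\cap V$ with $|J'|\ge|J|/(2(H+1))$.

No singleton of $J'$ is good for that call. Hence $|N(s)\setminus U'|>\min\{B,\pi\omega\}$ for every $s\in J'$. Since $|N(s)|\le\eta\le B$, it follows that

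$$\eta\ge|N(s)\setminus U'|>\pi\omega\ge\eta/m>\rho_H.$$

Thus $\tau>0$, and $V=W^h\setminus W^{h+1}$ for some $h<H$ with $\rho_h\ge\eta m^{-\tau}$.

Each member of $J'$ flags more than $\rho_h/2$ samples outside $U'$, and $|N(J')|\le\eta$. Some $x\notin U'$ therefore has $\deg_{J'}(x)\ge|J'|\rho_h/(2\eta)$. By the definition of $U'$, it also has $\deg_V(x)\le|W|\rho_h/c$.

Apply Lemma 1 to the star of $x$. We obtain a failed call at level $\ell-2$, with candidates $W^+$ and an $(\ell-2)$-rich set $J^+\subseteq W^+$ satisfying

$$|J^+|\ge\frac{|J|\rho_h}{8(H+1)\eta},\qquad |W^+|\le\frac{|W|\rho_h}{c}.$$

In particular,

$$|J^+|\ge m^{-\tau-o(1)}|J|,\qquad \frac{|W^+|}{|J^+|}\le m^{o(1)}\,\frac{\eta}{\mathrm{cap}(J)}\cdot\frac{|W|}{|J|}.\tag{8}$$

**Iteration.** Start from a failed call at level $t$ with $W=S$ and $|J|\ge k/2$. Perform $q=\min\{\lfloor v/\tau\rfloor+1,\ t/2\}$ rounds. Their number is bounded by a constant, so all $o(1)$ terms are uniform over instances.

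Before round $i\in\{0,\dots,q-1\}$, we have $|J|\ge km^{-i\tau-o(1)}\ge km^{-v-o(1)}$, and hence $\mathrm{cap}(J)\ge Bm^{-o(1)}$. By (8), each round divides $|W|/|J|$ by at least $m^{u-o(1)}$. This ratio is initially at most $2m/k$ and never falls below $1$, so

$$qu\le1-\bar\kappa+o(1).$$

Since $tu/2\ge2$, we must have $q=\lfloor v/\tau\rfloor+1>v/\tau$. Therefore $uv\le\tau(1-\bar\kappa)+o(1)$, which rearranges to

$$u(1-\bar\kappa+v)\le(1-\bar\kappa)(\bar\kappa-v)+o(1).$$

Because $0<v<\bar\kappa\le\kappa$, this gives $u\le u^\dagger(\kappa,v)+o(1)$, a contradiction. Lemma 2 applies with $K=O(\log^2m)$, and the theorem follows. □
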